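# Data Reliability Scoring When the Source Can Tamper with the Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the accuracy of a dataset be measured without ground truth if its source is able to game the audit? Existing reliability scores check reports against the outcomes of an unknown experiment, and they require that the source neither sees nor influences those outcomes. We drop this requirement. Each record has $k$ observations, conditionally independent given its true label and drawn from unknown experiments. In every record, the source may adaptively read and rewrite any $t$ of them before it reports.

For linearly independent experiments, we prove that the joint frequency of true and reported labels is determined, up to the names of the true labels, if and only if $k\ge 4t+3$. We also find the exact thresholds for sources that only read, and for experiments that merely have distinct columns. The resulting score equals the accuracy of the dataset, with no approximation factor. At the threshold $4t+3$ it can be estimated from $N$ records at rate $N^{-1/2}$ against every strategy, and for each fixed $t$ there is a polynomial-time estimator. The main step is a Kruskal-type uniqueness theorem that corrects errors.

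## 1 Introduction

A party that misreports data often has some hold on the evidence used to check it. A hospital that inflates a diagnosis can first look at a test result, or edit it. An agency that revises a statistic may consult the records against which it will be judged. Agreement between report and evidence may then reflect skill at manipulation rather than reliability.

Chen, Feng, Kattuman, and Yu (2026) formalized the task of scoring a dataset from observations generated by an unknown experiment. Their Gram determinant score preserves the exact-match and Blackwell orderings, and it approximates the Hamming ordering when errors are rare. Two obstacles remain.

First, the reports must be independent of the observations given the truth. They identify this assumption as a key limitation of their application to employment data. Second, the score does not reveal how many labels are wrong. Over their class of experiments, no function of the observable distribution even orders datasets correctly by this number.

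We overcome both obstacles when the evidence arrives through several channels and the source can reach only some of them in each record. For example, take seven yes-or-no tests of a binary label, with unknown accuracies of about 51%. Let the source inspect and rewrite one test of its choice in every record. This is far more than it needs to reverse the correlation of every test with the truth. Nevertheless, the observable distribution determines the exact error rate of its dataset, up to swapping the two labels. Six tests do not suffice in general.

Our contributions are as follows.

- We model sources that adaptively read and rewrite $t$ observations per record, with arbitrary coordination across records. (Section 2)
- We determine exactly how many channels are needed to recover the joint frequency of true and reported labels. For $d$ labels, the thresholds are given in the table below. (Sections 3 and 4.1)
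- We give an estimator with error $O(N^{-1/2})$ against every strategy, and a polynomial-time estimator for each fixed $t$. Exponential dependence on $t$ is unavoidable. (Sections 3 and 4.2)
- We extend recovery to channels with unknown sparse dependence. (Section 4.3)

| Source | Linearly independent columns | Distinct columns |
|---|---|---|
| Reads $t\ge1$ observations | $2t+1$ | $d(t+1)-1$ |
| Reads and rewrites $t\ge0$ observations | $4t+3$ | $2d(t+1)-1$ |

The results have a coding interpretation. After a linear change of basis, the channels form a repetition code for the true label. Any $2t+1$ of them decode it exactly, although with signed weights. The basis is unknown, but with $4t+3$ channels two candidate decoders can run on disjoint sets with one channel to spare. The spare channel forces them to agree.

### 1.1 Related Work

The Gram determinant score builds on determinant mutual information (Kong, 2024). Recent work studies the number of samples such mechanisms need (Aznag et al., 2026; Kong, 2026) and their robustness to strategies that span several tasks (Frongillo, 2026). In these papers, the reporter has no access to the signals against which it is scored.

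The case $t=0$ of our theorem is classical. Three linearly independent channels identify a latent class model, and so do $2d-1$ channels with distinct columns (Kruskal, 1977; Sidiropoulos and Bro, 2000; Allman, Matias, and Rhodes, 2009). Such models underlie the estimation of error rates without labels (Dawid and Skene, 1979; Steinhardt and Liang, 2016; Zhu, Song, and Liu, 2021). Bhaskara, Charikar, and Vijayaraghavan (2014) show that Kruskal's theorem survives small perturbations. Our contribution is the case $t\ge1$, where the perturbation can be large and recovery is still exact.

Adversarial crowdsourcing allows a fixed set of corrupt workers (Kleindessner and Awasthi, 2018; Ma and Olshevsky, 2020). Here the corrupted channels can change from record to record, so none need be clean. Estimation under coordinate-level corruption (Liu, Park, Rekatsinas, and Tzamos, 2021) treats adversaries who see the data, and its error grows with the amount of corruption.

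Several of our tools have precedents.

- Inverting a noise matrix to remove bias is standard (Natarajan et al., 2013).
- Correcting the linear span of all errors on few coordinates is the principle behind quantum error correction (Knill and Laflamme, 1997).
- The closest precedent for our uniqueness proof is Riedel (2017), who shows that redundantly recorded quantum observables induce a joint decomposition of a state. Our commutation step adapts this idea to non-orthogonal projections.
- Our lower bounds use the Hermite relations behind generalized additive decompositions of binary forms (Iarrobino and Kanev, 1999).
- Our algorithm separates components using a random operator, as Jennrich's does (see Leurgans, Ross, and Abel, 1993).

## 2 Model

### 2.1 Basic Setup

A source holds true labels $x_1,\dots,x_N\in[d]$, where $d\ge2$. There are $k$ *channels*. Channel $j$ has an alphabet $\mathcal Y_j$ of size at most $m$ and an unknown experiment $P^j$, whose column $P^j_x$ is a distribution on $\mathcal Y_j$. Cell $(n,j)$ initially holds a draw from $P^j_{x_n}$, independently of all other cells. Write $P_x=(P^j_x)_{j\in[k]}$.

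The source knows the true labels and the experiments, and it may randomize. It *opens* cells one at a time and sees their contents. Each choice may depend on everything seen so far, in any record. It then submits reports $\hat x_1,\dots,\hat x_N\in[d]$ and overwrites the opened cells as it wishes. The auditor sees only the reports and the final contents $y_n=(y_{n,1},\dots,y_{n,k})$.

The source is **$t$-bounded** if it opens at most $t$ cells per record. It is **read-only** if it overwrites nothing. The model of Chen et al. is the case $k=1$, $t=0$. Following them, we describe a dataset by its *misreport matrix*
$$Q(x,a)=\frac1N\,\bigl|\{n:x_n=x,\ \hat x_n=a\}\bigr|.$$

We consider two classes of experiments and attach a number $g$ to each.

- In $\mathcal P_{\rm indep}$, each $P^j$ has linearly independent columns, and $g=2t+1$.
- In $\mathcal P_{\rm distinct}$, each $P^j$ has pairwise distinct columns, and $g=d(t+1)-1$. This class allows binary observations for any number of labels.

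A *group* is a set of $g$ channels. For quantitative statements, we call experiments **$\sigma$-regular** if $\|P^jv\|_1\ge\sigma\|v\|_1$ for all $j$ and $v$, where $0<\sigma\le1$.

### 2.2 Representation of Tampered Data

We view measures on $[d]\times\mathcal Y_1\times\dots\times\mathcal Y_k$ as tensors, with one factor for the report and one for each channel. The point mass at $v$ is $e_v$. An *operator on* $G\subseteq[k]$ acts as the identity on all factors outside $G$, so operators on disjoint sets commute. Unless stated otherwise, we use the $\ell_1$ norm and its operator norm.

**Definition 2.1.** A *scenario* consists of experiments $P$ and tensors $T_1,\dots,T_d$ whose sum $T$ is a probability distribution. Each $T_x$ must be a nonnegative combination of tensors
$$e_a\otimes\bigotimes_{j\in S}e_{v_j}\otimes\bigotimes_{j\notin S}P^j_x,\qquad |S|\le t. \tag{1}$$
We call $T$ the *law* of the scenario. Its misreport matrix has entries $Q(x,a)=\sum_yT_x(a,y)$. The scenario is *read-only* if $\sum_aT_x(a,\cdot)$ is a multiple of $\bigotimes_jP^j_x$ for each $x$.

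The *transcript* of a source consists of its random coins, the cells it opened, and their initial contents. Let $\hat T$ be the empirical distribution of the pairs $(\hat x_n,y_n)$.

**Lemma 2.2.** *Condition on the transcript of a $t$-bounded source. There is a scenario with the true experiments and the realized misreport matrix whose law $T$ satisfies, with probability at least $1-\delta$,*
$$\|\hat T-T\|\le\varepsilon_N:=\sqrt{dm^k/N}+\sqrt{2\ln(1/\delta)/N}.$$

The proof is in Appendix B. Averaging these scenarios over transcripts gives another scenario, which is read-only if the source is.

### 2.3 Reliability Scoring

Renaming the true labels changes nothing observable. We therefore say that $Q$ is **identified** in a class of scenarios if any two of them with the same law have the same misreport matrix up to the order of its rows. The *accuracy* of a dataset is
$$\operatorname{acc}(Q)=\max_{\pi}\sum_xQ(x,\pi(x)),$$
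where $\pi$ ranges over permutations.

The matrix $Q$ is *diagonally maximal* if each diagonal entry is a largest entry of its row. In that case $\operatorname{acc}(Q)=\operatorname{Tr}Q$, the fraction of correct reports.

The Hamming ordering ranks datasets by $\operatorname{Tr}Q$. The other orderings of Chen et al. (exact match, Blackwell, and general distances) also depend only on misreport matrices. Our goal is to recover $Q$ itself.

## 3 Impossibility Results for Reliability Scoring

For $|s|<1$, let $p_s(y)=(1+sy)/2$ on $\{\pm1\}$. Suppose that two equally frequent labels generate $p_\sigma$ and $p_{-\sigma}$ in every channel.

Reading one observation already defeats the Gram determinant score. As $\sigma\to0$, the two columns of the truthful joint distribution merge, and the score tends to zero. A source that copies channel 1 produces columns with disjoint supports, and its score stays bounded away from zero.

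Reading half of the channels defeats every score. Split the channels into halves $G$ and $H$.

- On label 1, read $H$ and lie with probability $c\prod_{j\in H}P^j_2(y_j)/P^j_1(y_j)$.
- On label 2, read $G$ and lie with probability $c\prod_{j\in G}P^j_1(y_j)/P^j_2(y_j)$.

The two kinds of lies have the same frequency and the same distribution of observations, so they cancel. The law is exactly that of truthful reporting, yet a fraction $c$ of the labels are wrong. For small $\sigma$ one can take $c=1/2$.

The next result locates the limits precisely.

**Proposition 3.1.** *Fix $d\ge2$ and either class of experiments. In each of the following cases, there are two scenarios with the same law and different accuracies.*

1. *$t\ge1$ and $k\le g-1$, with both scenarios read-only.*
2. *$t\ge0$ and $k\le2g$.*

*Within each scenario all channels have the same experiment, and the source treats records separately and changes at most one observation per record.*

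Drawing records independently from these scenarios shows that no estimator of accuracy is consistent for both. At the threshold, weak channels still require many records.

**Proposition 3.2.** *Let $d=2$, $k=4t+3$, and $0<\sigma<1$, and let the true labels be independent and uniform. There are $\sigma$-regular experiments and a $t$-bounded source whose reports are independent of the truth, such that the auditor's data are within total variation distance $N(22\sigma)^{t+1}$ of the data from a truthful source.*

Both proofs are in Appendix C.

## 4 Decoded Accuracy Score

**Definition 4.1.** Given a law $T$ and a class of scenarios, choose any scenario in the class with law $T$. The **decoded accuracy score** $S(T)$ is the accuracy of that scenario.

We will show that the choice does not matter once Proposition 3.1 ceases to apply. For a tuple $p=(p^j)$ of distributions and $G\subseteq[k]$, define
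$$O_G(p)=\operatorname{span}\Bigl\{v^0\otimes v^1\otimes\dots\otimes v^k:\ v^j=p^j\text{ for all but at most }t\text{ indices }j\in G\Bigr\}.$$
Note that $O_G(p)\subseteq O_J(p)$ when $J\subseteq G$. By (1), $T_x\in O_G(P_x)$ for every $G$. The following operator is a linear form of majority voting.

**Lemma 4.2 (majority projection).** *Let $|G|=2t+1$. For $j\in G$, let $\ell^j$ be a linear functional with $\ell^j(p^j)=1$ and $\|\ell^j\|_\infty\le b$, and put $\Lambda^jv=\ell^j(v)p^j$. Then*
$$E=\sum_{B\subseteq G,\ |B|\le t}\ \bigotimes_{j\in B}(I-\Lambda^j)\otimes\bigotimes_{j\in G\setminus B}\Lambda^j$$
*is a projection onto $O_G(p)$, and $\|E\|\le(1+2b)^{2t+1}$. It annihilates $O_G(\tilde p)$ whenever $\ell^j(\tilde p^j)=0$ for all $j\in G$.*

**Lemma 4.3.** *In either class of experiments, for every group $G$ and label $x$, there is an operator $E^G_x$ on $G$ that projects onto $O_G(P_x)$ and annihilates $O_G(P_{x'})$ for all $x'\ne x$. Hence, in every scenario with these experiments,*
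$$E_x^GT=T_x\quad\text{for every group }G. \tag{2}$$
*For $\sigma$-regular experiments and $g=2t+1$, we can take $\|E^G_x\|\le(3/\sigma)^{g}$.*

Both lemmas are proved in Appendix A. They settle the problem when the experiments are known. Let $\Phi_x(y)$ be the sum of the entries of $E^G_xe_y$. Given the transcript, $\Phi_x(y_n)$ has expectation $\mathbf 1[x_n=x]$. Thus $\frac1N\sum_n\Phi_{\hat x_n}(y_n)$ is an exactly unbiased estimate of the fraction of correct reports, against every $t$-bounded strategy.

The difficulty is that the experiments are unknown, and the source can corrupt the data from which we would learn them.

### 4.1 Identification and Reliability Orderings

**Theorem 4.4.** *Fix $d\ge2$ and either class of experiments.*

1. *For $t\ge0$, the misreport matrix is identified if and only if $k\ge2g+1$.*
2. *For $t\ge1$, it is identified among read-only scenarios if and only if $k\ge g$.*

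*Under these conditions, the law determines the tensors $T_1,\dots,T_d$ up to order.*

The theorem makes no assumption on the label frequencies or on the amount of misreporting. Part 1 holds even though the experiments themselves cannot always be recovered, since the source may overwrite the same $t$ channels in every record.

*Proof.* Necessity is Proposition 3.1. For sufficiency in part 1, take scenarios $(P,(T_x))$ and $(\tilde P,(\tilde T_z))$ with the same law $T$. Let $E$ and $\tilde E$ be their operators from Lemma 4.3.

*A common refinement.* Fix labels $x$ and $z$. For groups $G$ and $H$, set
$$U^G=E^G_x\tilde T_z,\qquad W^H=\tilde E^H_zT_x.$$
If $G$ and $H$ are disjoint, then (2) gives
$$U^G=E_x^G\tilde E_z^HT=\tilde E_z^HE_x^GT=W^H. \tag{3}$$

Suppose that $G'$ is obtained from $G$ by swapping one channel. Then $|G\cup G'|=g+1$. Since $k\ge2g+1$, some group $H$ is disjoint from both, and so $U^G=W^H=U^{G'}$. Any two groups are joined by at most $g$ swaps. Hence all the $U^G$ and all the $W^H$ equal a single tensor $T_{xz}$. By (2),
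$$\sum_zT_{xz}=T_x,\qquad\sum_xT_{xz}=\tilde T_z. \tag{4}$$
Moreover, $T_{xz}\in O_G(P_x)\cap O_G(\tilde P_z)$ for every group $G$.

*The refinement is a matching.* Suppose that $P^j_x\ne\tilde P^j_z$ on a set $J$ of $2t+1$ channels. Some group contains $J$, so $T_{xz}\in O_J(P_x)\cap O_J(\tilde P_z)$. Two distinct distributions are linearly independent. Lemma 4.2 therefore gives an operator that fixes the first space and annihilates the second, and so $T_{xz}=0$.

Thus $T_{xz}\ne0$ implies that $P_x$ and $\tilde P_z$ differ in at most $2t$ channels. If $T_{xz}$ and $T_{xz'}$ are both nonzero, then $\tilde P_z$ and $\tilde P_{z'}$ agree in at least $k-4t>0$ channels, which forces $z=z'$. Likewise, each $z$ has at most one $x$ with $T_{xz}\neq0$. Extend this partial matching to a permutation $\pi$. Then (4) gives $T_x=\tilde T_{\pi(x)}$ for all $x$.

*Read-only scenarios.* Replace the report by a constant in both scenarios. This gives two scenarios with budget $0$ and the same law. For $t\ge1$ we have $g\ge3$ in $\mathcal P_{\rm indep}$ and $g\ge2d-1$ in $\mathcal P_{\rm distinct}$, so part 1 applies with budget $0$. After renaming, the two scenarios have the same label frequencies, and $P_x=\tilde P_x$ for each label of positive frequency. Hence $\tilde T_x\in O_G(P_x)$ for all $x$, and $\tilde T_x=E^G_xT=T_x$. ∎

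**Corollary 4.5.** *Under the conditions of Theorem 4.4, $S(T)=\operatorname{acc}(Q)$. In particular, $S$ preserves the Hamming ordering exactly on diagonally maximal misreport matrices. If each diagonal entry is the unique maximum of its row, then the row order is determined as well, so the law determines $Q$ and every ordering based on it.*

Because the score equals the accuracy, it can also compare datasets that describe different populations and are audited through different experiments.

### 4.2 Estimators for the Decoded Accuracy Score

In this subsection the experiments are $\sigma$-regular and $k=4t+3$. Any further channels can be discarded. The key fact is that the decomposition in Theorem 4.4 is a Lipschitz function of the law.

**Theorem 4.6.** *Let $C=4kd^2(45/\sigma^3)^{2t+1}$. For any two $\sigma$-regular scenarios, there is a permutation $\pi$ such that*
$$\sum_x\|T_x-\tilde T_{\pi(x)}\|\le C\,\|T-\tilde T\|.$$

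**Definition 4.7 (minimum-distance estimator).** Choose a $\sigma$-regular scenario whose law is closest to $\hat T$, and return its misreport matrix $\hat Q$. A closest scenario exists by compactness.

**Theorem 4.8.** *For all true labels and every $t$-bounded source, the following holds with probability at least $1-\delta$. After reordering the rows of $\hat Q$,*
$$\sum_{x,a}|\hat Q(x,a)-Q(x,a)|\le2C\varepsilon_N,$$
*where $Q$ is the realized misreport matrix. The same bound holds for $|\operatorname{acc}(\hat Q)-\operatorname{acc}(Q)|$.*

Thus $(m/\sigma)^{O(t+1)}\varepsilon^{-2}\log(2/\delta)$ records suffice for error $\varepsilon$. For binary channels and small $\sigma$, Proposition 3.2 shows that the dependence $\sigma^{-\Theta(t+1)}$ is the right one.

The minimum-distance estimator solves a nonconvex problem. A second estimator needs only a singular value decomposition and least squares.

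**Theorem 4.9.** *For each $t$ there are a constant $c(t)$ and a randomized algorithm with the following guarantee. Let $\varepsilon,\delta\in(0,1)$, suppose that every true label has frequency at least $q_0$, and let*
$$N\ge\bigl(m/(\sigma q_0\varepsilon\delta)\bigr)^{c(t)}.$$
*Given the data and these parameters, the algorithm runs in time polynomial in $N$. Against every $t$-bounded source, with probability at least $1-\delta$, it returns $Q$ to within $\ell_1$ error $\varepsilon$, up to row order.*

The proofs are in Appendix D.

### 4.3 Dependent Channels

A graph on the channels is a *dependency graph* if, given the true label, any two disjoint sets of channels with no edge between them have independent initial contents.

**Proposition 4.10.** *Suppose that records are independent and identically distributed, and that a $t$-bounded source applies the same strategy to each record separately. Suppose that each $P^j$ has linearly independent columns, and that the channels have an unknown dependency graph of maximum degree $\Delta$. If $k\ge(2\Delta^2+1)(4t+3)$, then the law of a record determines the joint distribution of its true and reported labels, up to row order.*

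*Proof.* Consider two such models with the same law. In each graph, a channel has at most $\Delta^2$ others within distance two. Greedily choose a set $K$ of $4t+3$ channels at pairwise distance at least three in both graphs.

In either model, suppose that the source opens the set $S$. Let $S^+$ consist of the channels of $K$ that lie in $S$ or are adjacent to it. Each member of $S$ accounts for at most one of these, so $|S^+|\le t$. Given the transcript and the initial contents of $S^+$, the channels in $K\setminus S^+$ are independent and have their original distributions. Both models therefore restrict to scenarios on $K$, and Theorem 4.4 applies. ∎

## 5 Discussion

**What replaces the independence of the source.** We assume that the channels are conditionally independent, or sparsely dependent, before the source acts. This is a property of the measurement design, which the auditor chooses. It also explains why Corollary 4.5 is consistent with the impossibility results of Chen et al., whose experiments need not have this structure.

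**Sources that exceed the budget.** Suppose that the source opens more than $t$ cells in a fraction $\gamma$ of the records. In the proof of Lemma 2.2, replace the term of each such record by $e_{\hat x_n}\otimes\bigotimes_jP^j_{x_n}$. This keeps $Q$ and moves the law by at most $2\gamma$. Theorem 4.8 then holds with $\varepsilon_N+2\gamma$ in place of $\varepsilon_N$. For weak channels the tolerable $\gamma$ is small, as the construction in Proposition 3.2 shows it must be.

**Scope of the finite-sample results.** Our sample bounds cover linearly independent experiments. With unknown experiments, they rank datasets correctly when the accuracies differ by more than twice the estimation error. They do not give exact order preservation in expectation at every $N$. We have not optimized $c(t)$ or tested the estimators on data.

## 6 Conclusion

The error rate of a dataset can be measured without ground truth and without knowledge of the experiments, even when the source tampers with the evidence in every record. With linearly independent experiments, the source may read just under half of each record's observations, or read and rewrite just under a quarter. Both limits are exact.

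Two questions remain open. How quickly does the sample complexity fall as $k$ grows beyond the threshold? And is there a counterpart for continuous labels?

## References

- E. Allman, C. Matias, and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.
- A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner (2026). Sample complexity of peer prediction. arXiv:2608.16838.
- A. Bhaskara, M. Charikar, and A. Vijayaraghavan (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*.
- Y. Chen, S. Feng, P. Kattuman, and F.-Y. Yu (2026). Data reliability scoring. *EC*. arXiv:2510.17085.
- A. P. Dawid and A. M. Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.
- R. Frongillo (2026). Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.
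- A. Iarrobino and V. Kanev (1999). *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer.
- M. Kleindessner and P. Awasthi (2018). Crowdsourcing with arbitrary adversaries. *ICML*.
- E. Knill and R. Laflamme (1997). Theory of quantum error-correcting codes. *Physical Review A* 55.
- Y. Kong (2024). Dominantly truthful peer prediction mechanisms with a finite number of tasks. *Journal of the ACM* 71.
- Y. Kong (2026). Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.
- J. Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18.
- S. Leurgans, R. Ross, and R. Abel (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications* 14.
- Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos (2021). On robust mean estimation under coordinate-level corruption. *ICML*.
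- Q. Ma and A. Olshevsky (2020). Adversarial crowdsourcing through robust rank-one matrix completion. *NeurIPS*.
- N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. *NeurIPS*.
- C. J. Riedel (2017). Classical branch structure from spatial redundancy in a many-body wave function. *Physical Review Letters* 118.
- N. Sidiropoulos and R. Bro (2000). On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics* 14.
- J. Steinhardt and P. Liang (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS*.
- Z. Zhu, Y. Song, and Y. Liu (2021). Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*.

## Appendix A. Preliminary: Projections on Tensors

Given distributions $p^j$ on a set of channels, let $R^j=p^j\mathbf 1^\top$. For each subset $S$ of those channels, put
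$$\Pi_S=\bigotimes_{j\in S}(I-R^j)\otimes\bigotimes_{j\notin S}R^j.$$
These are the projections of the Hoeffding decomposition, and they sum to the identity. Since $(I-R^j)p^j=0$, the operator $\Pi_S$ annihilates $O_G(p)$ whenever $|S\cap G|>t$.

**Proof of Lemma 4.2.** Each term of $E$ has range in $O_G(p)$. The same sum taken over all $B\subseteq G$ is the identity, and its terms with $|B|>t$ annihilate $O_G(p)$. So $E$ is a projection onto $O_G(p)$.

Operator norms in $\ell_1$ multiply under tensor products. Since $\|\Lambda^j\|+\|I-\Lambda^j\|\le1+2b$, the norm bound follows.

A spanning tensor of $O_G(\tilde p)$ has the factor $\tilde p^j$ in at least $t+1$ channels of $G$. Each term of $E$ applies $\Lambda^j$ in at least $t+1$ channels of $G$. These two sets meet, and $\Lambda^j\tilde p^j=0$. ∎

**Proof of Lemma 4.3.** In $\mathcal P_{\rm indep}$, apply Lemma 4.2 with functionals satisfying $\ell^j(P^j_{x'})=\mathbf 1[x'=x]$. Under $\sigma$-regularity, the functional $P^jv\mapsto v_x$ has norm at most $1/\sigma$. By the Hahn–Banach theorem we may take $b=1/\sigma$.

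In $\mathcal P_{\rm distinct}$, work within the factors in $G$. It suffices to show that the sum of the spaces $O_G(P_x)$ is direct. Suppose that $\sum_xU_x=0$ with $U_x\in O_G(P_x)$ and, say, $U_1\ne0$.

Use the projections $\Pi_S$ for $p=P_1$, and choose $S$ maximal under inclusion with $\Pi_SU_1\ne0$. Then $|S|\le t$. Applying $\bigotimes_{j\in S}(I-R^j)$ to $U_1$ gives
$$\sum_{S'\supseteq S}\Pi_{S'}U_1=\Pi_SU_1=u\otimes\bigotimes_{j\in G\setminus S}P^j_1$$
for some $u\ne0$.

At least $(d-1)(t+1)$ channels lie in $G\setminus S$. Assign disjoint sets of $t+1$ of them to the labels $x\neq1$. On a channel assigned to $x$, apply a functional that equals $1$ at $P^j_1$ and $0$ at $P^j_x$. On any unassigned channel of $G\setminus S$, apply $\mathbf 1^\top$.

The combined map sends $U_1$ to $u$. It annihilates every other $U_x$, because each spanning tensor of $O_G(P_x)$ has the factor $P^j_x$ in some channel assigned to $x$. This contradicts $\sum_xU_x=0$. ∎

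## Appendix B. Proofs and Details in Section 2

**Proof of Lemma 2.2.** For fixed coins, a given transcript occurs exactly when the cells it lists have the contents it lists. Given the transcript, the unopened cells are therefore independent and have their original distributions. The reports and the overwritten values are fixed.

So the pairs $(\hat x_n,y_n)$ are conditionally independent, and the $n$-th has a distribution $\mu_n$ of the form (1) with $x=x_n$. Put $T_x=\frac1N\sum_{n:x_n=x}\mu_n$. This is a scenario with the realized misreport matrix.

Each entry $\hat T(w)$ has mean $T(w)$ and variance at most $T(w)/N$. Cauchy–Schwarz gives $\mathbb E\|\hat T-T\|\le\sqrt{dm^k/N}$. Changing one record changes $\|\hat T-T\|$ by at most $2/N$. By McDiarmid's inequality, this quantity exceeds its mean by $s$ with probability at most $e^{-Ns^2/2}$. ∎

## Appendix C. Proofs and Details in Section 3

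### C.1 Proof of Proposition 3.1

We give the construction for $\mathcal P_{\rm distinct}$, using binary channels. For $d=2$ the two classes coincide. For $\mathcal P_{\rm indep}$ with $d>2$, add $d-2$ labels to the two-label example. Give each a private symbol in every channel and the same frequency in both scenarios, and let it be reported truthfully. The laws remain equal and the accuracies remain different.

**A linear relation.** Let $B(s)=p_s^{\otimes k}$, a tensor-valued polynomial of degree $k$ in $s$. For $S\subseteq[k]$, put
$$D_S(s)(y)=\prod_{j\in S}\frac{y_j}2\ \prod_{j\notin S}p_s(y_j).$$
Then $B^{(r)}(s)/r!=\sum_{|S|=r}D_S(s)$, and $D_S(s)$ has total mass zero for $S\ne\emptyset$.

Take distinct reals $s_1,\dots,s_\nu$ with $k\le\nu(t+1)-2$, and put $\omega(z)=\prod_i(z-s_i)^{-(t+1)}$. Let $a_i$ be the residue of $\omega$ at $s_i$. For $\theta>0$, let $Z_i$ be the residue of $B(\theta z)\omega(z)$ at $s_i$. Both functions are $O(|z|^{-2})$ at infinity, so
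$$\sum_ia_i=0,\qquad\sum_iZ_i=0. \tag{5}$$
Expanding $B(\theta z)$ around $s_i$ gives
$$Z_i=a_iB(\theta s_i)+\sum_{1\le|S|\le t}b_{i,|S|}\,\theta^{|S|}D_S(\theta s_i), \tag{6}$$
where the coefficients $b_{i,r}$ do not depend on $\theta$. We always take $\theta$ small enough that $|\theta s_i|\le1/2$.

**Part 1.** Take $\nu=d$, and let label $x$ generate $p_{\theta s_x}$ in every channel. Let $s_1$ be the smallest node. Up to sign, $a_1$ is the coefficient of $u^t$ in $\prod_{i\ge2}(s_i-s_1-u)^{-(t+1)}$, which is positive. By (5) the residues are not all equal, so we can number the other nodes to have $a_2\ne a_1$.

In the first scenario, labels are uniform. The source reports the truth with probability $1/2$ and a uniform label otherwise. In the second scenario, add $\eta Z_x$ to $T_x(1,\cdot)$ and subtract it from $T_x(2,\cdot)$, for every $x$.

A read-only source can implement this change. By (6), the pointwise ratio $Z_x/B(\theta s_x)$ is the average, over all sets $S$ of size at most $t$, of bounded functions $f_{x,S}(y_S)$. The source picks such an $S$ uniformly and reads it. It then moves probability $\eta d\,f_{x,S}(y_S)$ from report 2 to report 1. This is feasible for small $\eta>0$.

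By (5), the law is unchanged. The trace of $Q$ changes by $\eta(a_1-a_2)\neq0$, and $Q$ remains diagonally maximal for small $\eta$. So the accuracies differ.

**Part 2.** We first show that a source can turn $B(\theta s_i)$ into $Z_i/a_i$ whenever $a_i\ne0$ and $\theta$ is small.

Let $1\le|S|\le t$, $|s|\le1/2$, and $c=\pm2^{-t}$. The source opens $S$. If $c\prod_{j\in S}y_j<0$, it flips the first observation in $S$ with probability $|c|/\prod_{j\in S}(1+sy_j)\le1$. This moves mass $|c|2^{-|S|}$ from each such pattern on $S$ to its flipped partner. It therefore turns $B(s)$ into $B(s)+cD_S(s)$.

By mixing these strategies with doing nothing, the source can produce $B(s)+\sum_{1\le |S|\le t}c_SD_S(s)$ whenever $\sum_S|c_S|\le2^{-t}$. By (6), this includes $Z_i/a_i$ for small $\theta$.

Now take the $2d$ nodes $x$ and $x+\tau_x$ for $x\in[d]$, where $\tau_1=\tau^2$ and $\tau_x=\tau$ for $x\ge2$. Write $a_x,Z_x$ and $\tilde a_x,\tilde Z_x$ for the corresponding residues. As $\tau\downarrow0$,
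$$a_x\sim(-1)^{t+1}\binom{2t}{t}\tau_x^{-(2t+1)}\prod_{l\in[d]\setminus\{x\}}(x-l)^{-(2t+2)},\qquad\tilde a_x\sim-a_x.$$
So for small $\tau$, all the $a_x$ have one sign and all the $\tilde a_x$ have the other. In each family, index 1 has the largest absolute value.

Integrating around a fixed small circle about $1$ shows that
$$a_1+\tilde a_1\longrightarrow\operatorname*{Res}_{z=1}\prod_{l=1}^d(z-l)^{-(2t+2)}.$$
This limit is the coefficient of $u^{2t+1}$ in $\prod_{l\ge2}(l-1-u)^{-(2t+2)}$, which is positive. Hence $|a_1|\ne|\tilde a_1|$ for small $\tau$.

Fix such a $\tau$, and then a small $\theta$. By (5), $\sum_x|a_x|=\sum_x|\tilde a_x|=:A$. In the first scenario, label $x$ has frequency $|a_x|/A$ and generates $p_{\theta x}$ in every channel. The source turns its observations into $Z_x/a_x$ and always reports 1. Define the second scenario in the same way from the nodes $x+\tau_x$.

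By (5), the two laws agree. The accuracies are $|a_1|/A$ and $|\tilde a_1|/A$, which differ. ∎

### C.2 Proof of Proposition 3.2

Use labels $\pm1$ and columns $p_{\pm\sigma}$. These experiments are $\sigma$-regular, because
$$\|P^jv\|_1=\max\bigl(|v_1+v_2|,\ \sigma|v_1-v_2|\bigr)\ge\sigma\|v\|_1.$$

The source draws $\hat x_n$ uniformly and independently of $x_n$. If $\hat x_n\neq x_n$, it marks each channel independently with probability $2\sigma/(1+\sigma)$. It overwrites the marked cells with $\hat x_n$, provided that at most $t$ are marked.

Without this proviso, the observations given $\hat x_n$ would be independent with distribution $p_{\sigma\hat x_n}$, exactly as for a truthful source. In any one record, the proviso fails with probability at most
$$\binom{4t+3}{t+1}(2\sigma)^{t+1}\le(8e\sigma)^{t+1}\le(22\sigma)^{t+1}.$$
A union bound over the records completes the proof. ∎

## Appendix D. Proofs for Section 4.2

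### D.1 Proofs of Theorems 4.6 and 4.8

**Proof of Theorem 4.6.** We follow the proof of Theorem 4.4 and track the errors. Here $g=2t+1$ and $k=2g+1$. Put
$$\eta=\|T-\tilde T\|,\qquad K=(3/\sigma)^g,\qquad K'=(5/\sigma)^g.$$

Define $U^G_{xz}=E_x^G\tilde T_z$ and $W^H_{xz}=\tilde E^H_zT_x$. For disjoint $G$ and $H$,
$$\|U_{xz}^G-W_{xz}^H\|=\|E^G_x\tilde E^H_z(\tilde T-T)\|\le K^2\eta.$$
One swap in $G$ therefore changes $U^G_{xz}$ by at most $2K^2\eta$. It follows that, for arbitrary groups,
$$\|U^G_{xz}-U^{G'}_{xz}\|\le kK^2\eta,\qquad\|U^G_{xz}-W^H_{xz}\|\le kK^2\eta. \tag{7}$$

Call $x$ and $z$ *close* if $\|P^j_x-\tilde P^j_z\|<\sigma$ for all but at most $2t$ channels. Two columns of a $\sigma$-regular experiment are at distance at least $2\sigma$, and $k>4t$. So closeness is a partial matching. Extend it to a permutation $\pi$.

Suppose that $x$ and $z$ are not close. Choose a group $J$ on which $\|P^j_x-\tilde P^j_z\|\ge\sigma$. For each $j\in J$, choose an event $A_j$ with $P^j_x(A_j)-\tilde P^j_z(A_j)\ge\sigma/2$, and set
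$$\ell^j=\frac{\mathbf 1_{A_j}-\tilde P^j_z(A_j)\mathbf 1}{P^j_x(A_j)-\tilde P^j_z(A_j)}.$$
Then $\|\ell^j\|_\infty\le2/\sigma$. Lemma 4.2 gives an operator of norm at most $K'$ that fixes $U^J_{xz}$ and annihilates $W^J_{xz}$. Applying it to their difference gives $\|U^J_{xz}\|\le K'kK^2\eta$. By (7), all the $U^G_{xz}$ and $W^H_{xz}$ then have norm at most $\beta:=2kK'K^2\eta$.

Finally, fix disjoint groups $G$ and $H$. We have
$$\Bigl\|T_x-\sum_zU^G_{xz}\Bigr\|=\|E^G_x(T-\tilde T)\|\le K\eta,\qquad\Bigl\|\tilde T_z-\sum_xW^H_{xz}\Bigr\|\le K\eta.$$
Hence
$$\|T_x-\tilde T_{\pi(x)}\|\le2K\eta+K^2\eta+2(d-1)\beta\le2d\beta.$$
Summing over $x$ gives the bound $2d^2\beta=C\eta$. ∎

**Proof of Theorem 4.8.** The scenario of Lemma 2.2 is a candidate in Definition 4.7. On the event of that lemma, the chosen law is therefore within $\varepsilon_N$ of $\hat T$, and so within $2\varepsilon_N$ of $T$. Apply Theorem 4.6 and sum out the observations. ∎

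### D.2 Proof of Theorem 4.9

Let $M=2m/(\sigma q_0\delta)$, and note that $d\le m$. Write $a\lesssim b$ if $a\le M^cb$ for some $c$ that depends only on $t$. Write $U\approx_\alpha W$ if $\|U-W\|\lesssim\alpha$. All spaces below have dimension $\lesssim1$, so we may use Euclidean norms. Set
$$\zeta=\varepsilon M^{-c_0},\qquad\rho=\zeta^{2t+2},\qquad\gamma=\rho^{t+1}.$$
The constant $c_0=c_0(t)$ is chosen last, and no implicit exponent depends on it. By Lemma 2.2, a large enough $c(t)$ ensures that $\|\hat T-T\|\le\gamma\rho$ with probability at least $1-\delta/2$. We condition on this event.

A *family* $A=(A^G)_G$ consists of an operator on each group $G$.

**The algorithm.**

1. Form the linear map $\mathcal L:A\mapsto(A^G\hat T-A^H\hat T)_{G,H}$. Let $\mathcal K$ be the span of its right singular vectors with singular value at most $\gamma$, including its kernel. Draw a uniformly random unit vector $A\in\mathcal K$.
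2. Fix disjoint groups $G_0$ and $H_0$. For each $\lambda\in\rho\mathbb Z$ with $|\lambda|\le M^{c_1}$, put $D=(A^{G_0}-\lambda I)^{t+1}$. Over operators $X,Y$ on $H_0$, minimize
$$\|DX\hat T\|^2+\|(I-X-DY)\hat T\|^2+\rho^2\bigl(\|X\|^2+\|Y\|^2\bigr).$$
Accept $\lambda$ if the minimum is at most $(M^{c_1}\rho)^2$ and $X\hat T$ has total mass above $q_0/2$. The constant $c_1=c_1(t)$ is fixed in Step 4.
3. Cluster the accepted values by joining those at distance at most $2\zeta$. Take one tensor $X\hat T$ from each cluster, and sum out the observations to obtain one row of the output.

The running time is polynomial in $N$, $M$, and $1/\varepsilon$. We prove correctness in four steps.

**Step 1: approximate commutation.** Call a family *tame* if $\|A\|\lesssim1$ and $A^GT\approx_\gamma A^HT$ for all groups $G,H$. Unit vectors of $\mathcal K$ are tame, and so is each family $E_x$.

Let $A$ and $B$ be tame. Up to $\approx_\gamma$, the tensor $A^GB^HT$ does not depend on $H$, and $B^HA^GT$ does not depend on $G$. The two are equal when $G$ and $H$ are disjoint. The swapping argument after (3) gives
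$$A^GB^HT\approx_\gamma B^{H'}A^{G'}T\quad\text{for all groups }G,H,G',H'.$$
In particular, $(A^GB^G)_G$ is tame. So is $f(A)$, for any polynomial $f$ of degree at most $t+1$ with coefficients $\lesssim1$. Applying the last display to $f(A)$ and $E_x$ gives
$$f(A^G)T_x\approx_\gamma E^H_xf(A^H)T\quad\text{for all }G,H. \tag{8}$$
The left side is thus independent of $G$, up to $\approx_\gamma$.

**Step 2: each label carries one eigenvalue.** We claim that for each $x$ there is a linear functional $\lambda_x$ on families, of norm $\lesssim1$, such that $\lambda_x(E_{x'})=\mathbf 1[x=x']$ and every tame $A$ satisfies
$$(A^G-\lambda_x(A)I)^{t+1}T_x\approx_\rho0\quad\text{for all }G. \tag{9}$$

Use the projections $\Pi_S$ of Appendix A with $p=P_x$. Let $\lambda_G$ be the total mass of $A^G\bigotimes_{j\in G}P^j_x$. If $G\cap S=\emptyset$, then $\Pi_SA^G\Pi_S=\lambda_G\Pi_S$. Also, $\Pi_SA^G\Pi_{S'}=0$ unless $S'\setminus G=S$. So, for every tensor $U$,
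$$\Pi_SA^GU=\lambda_G\Pi_SU+\sum_{S\subsetneq S'\subseteq S\cup G}\Pi_SA^G\Pi_{S'}U. \tag{10}$$

The tensor $\Pi_\emptyset T_x$ has mass at least $q_0$, so its norm is $\gtrsim1$. Let $S_x$ be a largest set satisfying
$$\|\Pi_{S_x}T_x\|\ge\rho^{|S_x|}\|\Pi_\emptyset T_x\|.$$
Then $|S_x|\le t$, and so $\gamma\lesssim\rho\|\Pi_{S_x}T_x\|$. Every strict superset $S'$ of $S_x$ has $\|\Pi_{S'}T_x\|\le\rho\|\Pi_{S_x}T_x\|$.

Apply (10) with $U=T_x$ and $S=S_x$ to two groups $G,G'$ that avoid $S_x$. Subtract, use tameness, and divide by $\|\Pi_{S_x}T_x\|$. This gives $|\lambda_G-\lambda_{G'}|\lesssim\rho$.

Fix one group $G_x$ that avoids $S_x$, and define $\lambda_x(A)=\lambda_{G_x}$. The group does not depend on $A$, so $\lambda_x$ is linear. Lemma 4.3 gives $\lambda_x(E_{x'})=\mathbf 1[x=x']$.

Let $U_i=(A^G-\lambda_x(A)I)^iT_x$, which by (8) is independent of $G$ up to $\approx_\gamma$. We show by induction on $i\le t+1$ that $\Pi_SU_i\approx_\rho0$ whenever $|S|>t-i$.

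- If $|S|>t$, choose $H$ with $|H\cap S|>t$. Then $\Pi_SE^H_x=0$, and (8) gives the claim for every $i$. This includes the base case $i=0$.
- To pass from $i$ to $i+1$, let $t-i\le|S|\le t$. Since $k-2t\ge g$, some group $G$ avoids $S\cup S_x$. By (10), $\Pi_SU_{i+1}$ equals $(\lambda_G-\lambda_x(A))\Pi_SU_i$ plus terms involving $\Pi_{S'}U_i$ with $|S'|>t-i$. All of these are $\approx_\rho0$.

Taking $i=t+1$ and summing over $S$ proves (9).

**Step 3: the eigenvalues are separated.** By (2), $\|\mathcal LE_x\|\lesssim\gamma\rho$. So $E_x$ lies within distance $\lesssim\rho$ of $\mathcal K$. For $x'\ne x$ we have $(\lambda_x-\lambda_{x'})(E_x)=1$. Hence the restriction of $\lambda_x-\lambda_{x'}$ to $\mathcal K$ has norm $\gtrsim1$.

For a fixed unit vector $u\in\mathcal K$, we have $\Pr[|\langle u,A\rangle|\le s]\le s\sqrt{\dim\mathcal K}$. A union bound shows that, with probability at least $1-\delta/2$,
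$$|\lambda_x(A)-\lambda_{x'}(A)|\gtrsim1\quad\text{for all }x\ne x'.$$
We condition on this event and write $\lambda_x$ for $\lambda_x(A)$.

**Step 4: least squares finds the components.** For $\lambda\ne\lambda_x$, let $f_x$ be the Taylor polynomial of degree $t$ of $(z-\lambda)^{-(t+1)}$ at $\lambda_x$. Its coefficients are $\lesssim\kappa_x:=\min(1,|\lambda-\lambda_x|)^{-(2t+1)}$. The polynomial $1-f_x(z)(z-\lambda)^{t+1}$ is divisible by $(z-\lambda_x)^{t+1}$, and the quotient also has coefficients $\lesssim\kappa_x$. So (9) gives
$$\|T_x-f_x(A^{G_0})DT_x\|\lesssim\kappa_x\rho. \tag{11}$$

*A good solution exists near each eigenvalue.* Suppose that $|\lambda-\lambda_x|\le\rho$. Take
$$X=E^{H_0}_x,\qquad Y=\sum_{x'\ne x}f_{x'}(A^{H_0})E^{H_0}_{x'}.$$
Both have norm $\lesssim1$ by Step 3. By (9), $DXT=DT_x\approx_\rho0$. By (8) and (11),
$$DYT\approx_\rho\sum_{x'\ne x}T_{x'}=(I-X)T.$$
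Hence the minimum is $\lesssim\rho^2$. Fix $c_1$ so that this bound meets the acceptance threshold and the grid extends beyond all the $\lambda_x$.

*Every good solution is close to a component or to zero.* Suppose that $X,Y$ have objective value at most $(M^{c_1}\rho)^2$. Then they have norm $\lesssim1$. They commute with $D$, $A^{G_0}$, and $E^{G_0}_x$, since $G_0$ and $H_0$ are disjoint. Apply $E_x^{G_0}$ to the two residuals and use (8). For every $x$, this gives
$$XDT_x\approx_\rho0,\qquad T_x-XT_x\approx_\rho YDT_x.$$

- If $|\lambda-\lambda_x|\le\zeta$, then $DT_x\approx_\zeta0$ by (9). The second relation gives $XT_x\approx_\zeta T_x$.
- If $|\lambda-\lambda_x|>\zeta$, then $\kappa_x\rho\le\zeta$. The first relation and (11) give $XT_x\approx_\zeta f_x(A^{G_0})XDT_x\approx_\zeta0$.

Now choose $c_0$ large. The gaps between the $\lambda_x$ then exceed $4\zeta$. So $X\hat T\approx_\zeta T_x$ when $\lambda$ is within $\zeta$ of $\lambda_x$, and $X\hat T\approx_\zeta0$ when there is no such $x$. The mass test accepts exactly the first case.

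The algorithm therefore finds one cluster for each label, and the total error of its output is $\lesssim\zeta$. For large enough $c_0$, this is at most $\varepsilon$. ∎
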